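# Bayes-Optimal Coexistence via a First-Moment Bound in Trainable-Feature Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Saravanan (2026) proved that a norm-bounded causal decoder can memorize $m$ arbitrary bounded facts at Gaussian locations while its excess rule risk stays exponentially small. We give a one-page proof of that theorem from two Gaussian integrals, Cauchy–Schwarz, and one application of Markov's inequality. Each fact receives a single ReLU unit. The exponential of the unit's preactivation dominates both the indicator that it fires and its squared output, so one expectation controls both interpolation and risk. Under the original parameter budget, the proof lowers the width from $3m$ to $m$, removes the pairwise term from the risk bound, and does not increase the failure probability.

## 1. Introduction

A model that has learned a rule may also have to store exceptions to it. Each exception requires changing the predictor at one input. With bounded weights, that change spreads to nearby inputs, where it counts as error. The coexistence problem asks how small this error can be.

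Farné et al. (2026) formulated the problem in their Rules-and-Facts model. For causal decoders, the main upper theorem of Saravanan (2026, Theorem 3.2, stated in full as Theorem F.4) shows that the error can be exponentially small in the number of spare attention heads. Its proof, the only one we know, builds features independent of the teacher and places a three-ReLU tent at each fact. It then establishes norm concentration and near-orthogonality of the fact codes, and estimates the mass of every tent and the overlap of every pair.

This paper replaces those steps by one first-moment calculation. From the viewpoint of the unit storing a given fact, a test input and another fact location have the same law. Silence on the other facts and small population mass can therefore be read from the same expectation. One-neuron correctors and their exponential-moment analysis come from work on stochastic separation (Gorban & Tyukin, 2017; Grechuk et al., 2021). Appendix A details these debts. No result of any cited paper is used as a premise.

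## 2. Setup and Objectives

We use the model of Saravanan (2026, Appendices B and D), writing $n$ for the residual dimension called $d_\perp$ there. Unmarked vector norms are Euclidean.

An input $X=(x_1,\dots,x_L)\sim P_X$ consists of $L\ge2$ independent $\mathcal N(0,I_d)$ tokens. Put $z_t=(x_t,e_t)\in\mathbb R^{d+L}$, where $e_t$ is the $t$-th basis vector of $\mathbb R^L$. A head with parameters $q,k,v\in\mathbb R^{d+L}$ outputs

$$
\sum_{t=1}^{L-1}\psi\big(\langle q,z_L\rangle\langle k,z_t\rangle\big)\,\langle v,z_t\rangle. \tag{1}
$$

The score map $\psi$ is continuous, grows at most linearly, and satisfies $\psi(0)=0$. We fix $\rho_\psi$ with $\gamma_\psi:=\psi(\rho_\psi)\ne0$ and set $\bar\gamma=|\gamma_\psi|$.

**Definition 2.1 (Decoder class).** Let $\sigma(t)=\max\{t,0\}$. The class $\mathcal T_{\rm dec}(H,W_f,B)$ consists of the functions

$$
f(X)=c+\langle w,A(X)\rangle+\sum_{j=1}^{W_f}\alpha_j\,\sigma\big(\langle b_j,A(X)\rangle-\tau_j\big), \tag{2}
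$$

where $A(X)\in\mathbb R^H$ lists the outputs of $H$ heads. Every head vector and each of $c,w,\alpha_j,b_j,\tau_j$ must have norm at most $B$.

The teacher is $f^\star(X)=\langle\beta^\star,S^\star(X)\rangle$, where $S^\star$ lists $r$ heads whose vectors have norm at most $B_\star$. The growth condition on $\psi$ makes all these predictors square-integrable. Responses are $Y=f^\star(X)+\varepsilon$, with $\varepsilon$ centered, square-integrable, and independent of $X$. Write

$$
R_{\rm rule}(f)=\mathbb E(f(X)-Y)^2,\qquad R_{\rm Bayes}=R_{\rm rule}(f^\star).
$$

A fact set $F_m=\{(X^\mu,\xi^\mu)\}_{\mu=1}^m$, with $m\ge1$, has i.i.d. locations $X^\mu\sim P_X$ and residuals $\delta_\mu=\xi^\mu-f^\star(X^\mu)$.

**Definition 2.2 (Bayes-coexistence gap).** For a class $\mathcal T$ of square-integrable predictors,

$$
\Delta_{F_m}(\mathcal T)=\inf\big\{R_{\rm rule}(f)-R_{\rm Bayes}:\ f\in\mathcal T,\ f(X^\mu)=\xi^\mu\ \text{for all }\mu\big\},
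$$

where $\inf\varnothing=+\infty$.

The objective is to bound this gap for residuals of size at most $B_\delta$, within the budget of Saravanan (2026, Definition F.1). Written out, that budget is

$$
B_{\rm upper}(n,B_\delta)=\max\Big\{B_\star,\ 1,\ |\rho_\psi|,\ \|\beta^\star\|,\ \frac{16B_\delta}{\bar\gamma\sqrt n},\ \frac{11}{8}\bar\gamma\sqrt n\Big\}. \tag{3}
$$

## 3. Main Results

**Proposition 3.1 (Excess-risk identity).** *Every square-integrable $f$ satisfies*

$$
R_{\rm rule}(f)-R_{\rm Bayes}=\|f-f^\star\|_{L^2(P_X)}^2. \tag{4}
$$

To see this, expand $\mathbb E(f(X)-f^\star(X)-\varepsilon)^2$. The cross term vanishes because $\varepsilon$ is centered and independent of $X$. Taking the infimum over interpolants gives the coexistence–localizability identity of Saravanan (2026, Theorem 3.1).

**Theorem 3.2 (Main upper theorem).** *Let $1\le n\le d$, $H\ge r+n$, $W_f\ge m$, and $B\ge B_{\rm upper}(n,B_\delta)$. With probability at least*

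$$
1-m(m+1)e^{-n/128}
$$

*over the fact locations, the following holds simultaneously for all residual vectors with $\|\delta\|_\infty\le B_\delta$. Some $f\in\mathcal T_{\rm dec}(H,W_f,B)$ interpolates every fact and satisfies*

$$
\Delta_{F_m}\big(\mathcal T_{\rm dec}(H,W_f,B)\big)\le R_{\rm rule}(f)-R_{\rm Bayes}\le\|\delta\|^2e^{-25n/128}. \tag{5}
$$

The original theorem assumes $W_f\ge3m$ and $n\le d-p_\star$. Here $p_\star$ is the dimension of the span $U_\star\subseteq\mathbb R^d$ of the content parts of the teacher's head vectors. Under the same budget (3), it gives the bound

$$
\|\delta\|_\infty^2\big[me^{-25n/128}+m(m-1)e^{-75n/224}\big]
$$

with failure probability at most $[2m+2m(m-1)]e^{-n/128}$. Since $\|\delta\|^2\le m\|\delta\|_\infty^2$ and $m(m+1)\le2m^2$, Theorem 3.2 implies it with all its constants. In particular, the gap vanishes with high probability when $n\to\infty$, $\log m=o(n)$, and $B_\delta=O(1)$. The proof is in Appendix B.

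For completeness, we also prove the two companion results. Neither is needed for Theorem 3.2.

**Theorem 3.3 (Lazy/kernel lower bound).** *Fix parameters $\Theta_0$ whose tangent features $\Phi=\nabla_\Theta f_{\Theta_0}$ are square-integrable, with $\Sigma=\mathbb E[\Phi(X)\Phi(X)^\top]\neq0$. Define*

$$
\mathcal N_K(\zeta)=\operatorname{tr}\big(\Sigma(\Sigma+\zeta I)^{-1}\big),\qquad
\mathcal T_{\rm lazy}=\{f_{\Theta_0}+\langle\Phi,\theta\rangle:\|\theta\|\le R\}.
$$

*Suppose $f_{\Theta_0}-f^\star=\langle\Phi,\theta_0\rangle$ with $\|\theta_0\|\le R_0$. Let $\delta_\mu=a\omega_\mu$, where $a>0$ and the $\omega_\mu$ are i.i.d. uniform signs independent of the locations. For $\zeta>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
\Delta_{F_m}(\mathcal T_{\rm lazy})\ge\Big(\eta\,\frac{a^2m}{\mathcal N_K(\zeta)}-\zeta(R+R_0)^2\Big)_+. \tag{6}
$$

This is Theorem 3.4 of Saravanan (2026) in feature coordinates, with $\eta$ in place of $\eta^2$; see Appendix C.

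**Corollary 3.4 (Structural localization and deletability).** *The predictor in Theorem 3.2 has one hidden unit per fact. Zeroing the output coefficients of any set of facts returns their locations to the values of $f^\star$ and keeps all other facts memorized. Zeroing all of them gives $f^\star$ everywhere. If $n\le d-p_\star$, the features read by these units can be chosen independent of $(S^\star(X),Y)$.*

## 4. Proof Roadmap and Implications

The $n$ spare heads expose a standard Gaussian code $G(X)$. A fact with code $G_\mu$ receives the preactivation

$$
T_\mu(X)=\frac n8+\langle G_\mu,\,G(X)-G_\mu\rangle.
$$

This equals $n/8$ at the fact itself, so no data-dependent normalization is needed. At an independent input, the mean of $e^{T_\mu}$ is exactly $e^{n/8}2^{-n/2}$. Since

$$
\mathbf 1\{t\ge0\}\le e^t\qquad\text{and}\qquad\sigma(t)^2\le e^t,
$$

that one number bounds both the chance of disturbing another fact and the unit's expected population mass. The offset $n/8$ is small enough to give the rate in (5) and large enough to keep the weights within (3).

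The argument also shows that independence between the code and the teacher plays no role in the risk bound. The facts may be stored in the very coordinates that the rule uses.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. What Is Contributed

The contribution is the proof in Appendix B. It gathers exact interpolation, population risk, and the parameter budget into one nonnegative random variable whose mean is computed directly.

### A.2. Relation to the Original Coexistence Theorem

The model, the theorem, and its constants are due to Saravanan (2026). We keep two elementary ingredients of that proof and reprove both: identity (4) and the head that reads a single position. Appendix C uses the same Cauchy–Schwarz idea as the original converse, with Markov's inequality applied to a square. We claim no new method there.

### A.3. Relation to Stochastic Separation and Model Editing

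Correcting an error with one added neuron, by thresholding an inner product with the erroneous input, is the approach of Gorban et al. (2016) and Gorban & Tyukin (2017). Grechuk et al. (2021) obtain the Gaussian separation rate $2^{-n/2}$, and for product laws they use exponential moments of $\langle x,y\rangle-\alpha\|x\|^2$. Our calculation (9) is of this kind. Grechuk et al. (2026) extend separation to much broader distributions. Sutton et al. (2024) insert removable one-neuron edits into language models and bound false activations through the law of $\langle x-y,y\rangle$, the statistic in our $T_\mu$.

Those results bound probabilities of separation or activation. Here the same moment also bounds the squared output of the unbounded ReLU, under a prescribed weight budget.

### A.4. Relation to Spherical-Cap Interpolation

Bubeck et al. (2020) interpolate data on the sphere with one ReLU per point; see also Shmalo (2026, Proposition 10.1). Our predictor is an unnormalized Gaussian version of that network. Their analyses use nearly orthogonal points and disjoint caps to bound a Lipschitz constant. Our risk bound needs neither property.

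### A.5. Summary Table

| Step in Saravanan (2026) | Treatment here |
|---|---|
| Independence from the teacher (D.6, D.8, D.11) | Not needed |
| Three-ReLU tents and their supports (E.2, E.6) | One ReLU per fact |
| Lipschitz concentration and near-orthogonality (E.4) | One Markov inequality |
| Mass of a single tent (E.7) | The moment already used for interpolation |
| Pairwise overlaps (E.8) | Not needed |

### A.6. Claims Not Made

Like the original, Theorem 3.2 is an existence statement and says nothing about training. We kept the original exponents for comparison and do not claim that they are optimal.

## B. Proof of the Main Upper Theorem

We use the two Gaussian integrals

$$
\mathbb E e^{\langle y,G\rangle}=e^{\|y\|^2/2},\qquad
\mathbb E e^{-s\|G\|^2/2}=(1+s)^{-n/2}, \tag{7}
$$

valid for $G\sim\mathcal N(0,I_n)$, $y\in\mathbb R^n$, and $s>-1$. We may assume $n\ge8$, since otherwise the stated probability bound is negative.

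**Step 1: The predictor.** Fix any orthonormal $u_1,\dots,u_n\in\mathbb R^d$. Put $G(X)=(\langle u_j,x_1\rangle)_{j\le n}$, which is standard Gaussian, and $G_\mu=G(X^\mu)$. Define

$$
T_\mu(X)=\frac n8+\langle G_\mu,\,G(X)-G_\mu\rangle,\qquad
f=f^\star+\frac8n\sum_{\mu=1}^m\delta_\mu\,\sigma(T_\mu). \tag{8}
$$

**Step 2: One Markov inequality.** Let $X\sim P_X$ be independent of $X^\mu$. It may be a test input or another fact location. Integrating first over $X$ and then over $X^\mu$, (7) gives

$$
\mathbb E e^{T_\mu(X)}=e^{n/8}\,\mathbb E e^{-\|G_\mu\|^2/2}=e^{n/8}2^{-n/2}\le e^{-26n/128}, \tag{9}
$$

because $\frac12\log2-\frac18>\frac13-\frac18>\frac{26}{128}$. Also by (7),

$$
\mathbb E e^{(\|G_\mu\|^2-2n)/4}=(2/e)^{n/2}\le e^{-n/128}.
$$

Write $\mathbb E_X$ for integration over a fresh test input only, and set

$$
V=\sum_{\mu\ne\nu}e^{T_\mu(X^\nu)}
+\sum_\mu e^{25n/128}\,\mathbb E_Xe^{T_\mu(X)}
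+\sum_\mu e^{(\|G_\mu\|^2-2n)/4}. \tag{10}
$$

There are $m(m+1)$ nonnegative terms, each of mean at most $e^{-n/128}$. By Markov's inequality, $V<1$ with probability at least $1-m(m+1)e^{-n/128}$. This event does not involve $\delta$. On it, each of the three sums is below $1$, and they yield the three required properties in turn.

**Step 3: Interpolation.** The first sum forces $T_\mu(X^\nu)<0$ for all $\mu\ne\nu$. Since $T_\nu(X^\nu)=n/8$, we get $f(X^\nu)=f^\star(X^\nu)+\delta_\nu=\xi^\nu$.

**Step 4: Risk.** For $t\ge0$ we have $e^{t/2}\ge et/2\ge t$, so $\sigma(t)^2\le e^t$ for all real $t$. By (4), Cauchy–Schwarz, the second sum, and $n\ge8$,

$$
R_{\rm rule}(f)-R_{\rm Bayes}
\le\frac{64}{n^2}\,\|\delta\|^2\sum_\mu\mathbb E_Xe^{T_\mu(X)}
\le\|\delta\|^2e^{-25n/128}.
$$

**Step 5: Realization within the budget.** Copy the $r$ teacher heads. For each $j\le n$, add the head

$$
q=(0,e_L),\qquad k=(0,\rho_\psi e_1),\qquad v=(u_j,0).
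$$

Its score in (1) is $\gamma_\psi$ at $t=1$ and $\psi(0)=0$ elsewhere, so it outputs $\gamma_\psi\langle u_j,x_1\rangle$. Setting any remaining heads to zero gives $A(X)=(S^\star(X),\gamma_\psi G(X),0)$.

Take $c=0$ and $w=(\beta^\star,0,0)$, so that $\langle w,A\rangle=f^\star$. For $\mu\le m$ take

$$
\alpha_\mu=\frac{16\,\delta_\mu}{\bar\gamma\sqrt n},\qquad
b_\mu=\frac{\operatorname{sgn}\gamma_\psi}{2\sqrt n}\,(0,G_\mu,0),\qquad
\tau_\mu=\frac{\bar\gamma}{2\sqrt n}\Big(\|G_\mu\|^2-\frac n8\Big),
$$

and set any remaining units to zero. Then $\langle b_\mu,A\rangle-\tau_\mu=\frac{\bar\gamma}{2\sqrt n}T_\mu$, so (2) equals the function $f$ in (8).

The third sum in (10) gives $\|G_\mu\|^2<2n$, hence $\|b_\mu\|\le1$ and $|\tau_\mu|\le\bar\gamma\sqrt n$. Moreover, $|\alpha_\mu|\le16B_\delta/(\bar\gamma\sqrt n)$, $\|w\|=\|\beta^\star\|$, and all head vectors have norm at most $\max\{B_\star,1,|\rho_\psi|\}$. Each of these bounds is within (3). Thus $f\in\mathcal T_{\rm dec}(H,W_f,B)$, which proves Theorem 3.2. $\square$

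## C. Lazy/Kernel Converse

We first match the hypotheses with their kernel formulation. The tangent kernel is $K(X,X')=\langle\Phi(X),\Phi(X')\rangle$. Its RKHS consists of the functions $\langle\Phi,\theta\rangle$, each normed by the smallest representing $\|\theta\|$. If $J\theta=\langle\Phi,\theta\rangle\in L^2(P_X)$, the kernel's integral operator is $JJ^*$, while $\Sigma=J^*J$. These have the same nonzero eigenvalues, so $\mathcal N_K$ is the usual effective dimension.

*Proof of Theorem 3.3.* Put $M=\Sigma+\zeta I$ and $s=\sum_\mu\omega_\mu\Phi(X^\mu)$. Independence of the signs gives $\mathbb E[s^\top M^{-1}s]=m\mathcal N_K(\zeta)$. Hence $s^\top M^{-1}s\le m\mathcal N_K(\zeta)/\eta$ with probability at least $1-\eta$.

Every $f\in\mathcal T_{\rm lazy}$ has $f-f^\star=\langle\Phi,\theta\rangle$ for some $\|\theta\|\le R+R_0$. By (4), its excess risk is $\theta^\top\Sigma\theta$. If $f$ interpolates the facts, then $\langle\theta,s\rangle=am$. On the event above, Cauchy–Schwarz gives

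$$
a^2m^2\le(\theta^\top M\theta)(s^\top M^{-1}s)
\le\big(\theta^\top\Sigma\theta+\zeta(R+R_0)^2\big)\frac{m\mathcal N_K(\zeta)}{\eta}.
$$

Rearranging, and using that excess risk is nonnegative, proves (6). $\square$

## D. Structural Localization and Deletability

*Proof of Corollary 3.4.* In Step 5 of Appendix B, the residual $\delta_\mu$ enters only through $\alpha_\mu$. Zeroing $\alpha_\mu$ for $\mu$ in a set $U$ therefore produces the predictor (8) with $\delta_\mu$ replaced by $0$ on $U$. The event $V<1$ does not depend on $\delta$, so Steps 3 and 4 apply to the new residuals. The resulting predictor equals $f^\star(X^\mu)$ at deleted locations and $\xi^\mu$ at the others, and its excess risk is at most $e^{-25n/128}\sum_{\mu\notin U}\delta_\mu^2$. If all facts are deleted, (8) reduces to $f^\star$.

Finally, if $n\le d-p_\star$, choose $u_1,\dots,u_n$ in $U_\star^\perp$. By (1), $S^\star(X)$ depends only on the projections of the tokens onto $U_\star$. Orthogonal projections of a standard Gaussian vector are independent, and $\varepsilon$ is independent of $X$. Hence $G(X)$ is independent of $(S^\star(X),Y)$. $\square$
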